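# MINIMAX DRIFT ESTIMATION OF AN INTEGRATED JUMP DIFFUSION PROCESS WITH HEAVY-TAILED JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary, mean-reverting jump diffusion with Lipschitz coefficients and bounded, uniformly elliptic noise coefficients is observed through its time integral, at step $\Delta$ over a horizon $T$. Funke and Schmisser estimated a drift of Besov smoothness $\alpha$ at the rate $T^{-2\alpha/(2\alpha+1)}$, assuming exponential jump tails and two-sided bounds on the density of the local averages. We prove that the density bounds always hold for small $\Delta$, and we determine how far the tail assumption can be relaxed.

Suppose that the centred driving Lévy process has a bounded moment of order $p\in(1,2]$, that $\alpha\ge1$ and that $T\Delta\le1$. The minimax squared $L^2$-risk on a compact interval is then of order
$$T^{-2(p-1)/p}\quad\text{for }p\le3/2,\qquad T^{-2\alpha(p-1)/(p\alpha+2p-3)}\quad\text{for }p\ge3/2 .$$
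We also find the rate when the jump coefficient is smoother and bounded away from zero. Both the exponent and the position of the elbow can depend on the smoothness of this nuisance function. The lower bound holds even for a continuous record and a known Lévy measure. An estimator that knows neither $p$ nor the smoothness indices, apart from an upper bound on $\alpha$, attains the rate above the elbow. It loses at most a power of $\log\log T$ elsewhere.

**Mathematics Subject Classification.** 62M05, 62G08, 62C20.

**Keywords and phrases:** Integrated jump diffusion, drift estimation, minimax lower bound, heavy tails, adaptive estimation.

## 1. Introduction

Let $(X_t,V_t)_{t\ge0}$ solve
$$dX_t=V_t\,dt,\quad X_0=0,\qquad dV_t=b(V_t)\,dt+\sigma(V_t)\,dW_t+\xi(V_{t-})\,dL_t. \tag{1.1}$$
Here $W$ is a Brownian motion, $L$ is a centred pure jump Lévy process with Lévy measure $\nu$, and $W,L,V_0$ are independent. The data are $X_{k\Delta}$, $0\le k\le n+3$, and we put $T=n\Delta$. All of $b,\sigma,\xi,\nu$ are unknown. The goal is to estimate $b$ in the norm $\|\cdot\|$ of $L^2(K)$, where $K=[0,1]$. An affine change of variable reduces any compact interval to this one.

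**Remark 1.1.** Since $L$ is centred, $b(x)$ is the mean rate of change of $V$ at $x$, jumps included. If $\nu$ is asymmetric, discarding large increments therefore creates a bias.

Building on Comte *et al.* [3] and Schmisser [18], Funke and Schmisser [11] constructed an adaptive estimator with empirical risk of order $T^{-2\alpha/(2\alpha+1)}+\Delta$. Two of their hypotheses raise questions. Their Assumption A4 bounds the density of the local averages of $V$ from above and below, and their Remark 4.1 leaves it unverified. Their Assumption A5 requires exponential tails for $\nu$, and they report that model selection seems harder in a simulation with Student jumps.

We show that the first hypothesis follows from their basic assumptions when $\Delta$ is small. We replace the second by a moment bound of order $p\in(1,2]$ and compute the minimax rate. Let $\xi$ have Hölder smoothness $\beta\ge1$. The case $\beta=1$ is the Lipschitz assumption of [11]. For $\beta>1$ we also require $\xi$ to be bounded away from zero on $K$. Put
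$$\theta=1-\frac1p,\qquad\gamma=\alpha\wedge\beta,\qquad\delta=(2\gamma+1)\theta-\gamma,\qquad\psi_T=T^{-2\alpha\theta/(\alpha+\delta_+)}. \tag{1.2}$$
Under Assumptions A1–A3 below, and for $T\Delta\le1$, the minimax risk is of exact order $\psi_T$. With $p_\gamma=(2\gamma+1)/(\gamma+1)$, there are three regimes.

| Range | $\psi_T$ |
|---|---|
| $1<p\le p_\gamma$ | $T^{-2\theta}$ |
| $p_\gamma<p\le2$ and $\beta\ge\alpha$ | $T^{-2\alpha/(2\alpha+1)}$ |
| $p_\gamma<p\le2$ and $\beta<\alpha$ | $T^{-2\alpha\theta/(\alpha-\beta+(2\beta+1)\theta)}$ |

The first rate is that of estimating one mean under a $p$-th moment bound (see Devroye *et al.* [6]). The second is the usual nonparametric rate. For $p<2$, the third is polynomially slower than both.

The third regime is caused by rare, large jumps. If the jumps have total mean $\bar m$ per unit of time, the motion between them reveals only $b-\bar m\xi$, and $\xi$ has to be learned from the few jumps that occur. Conversely, the bias caused by truncating large increments is as smooth as $\xi$, so little of it appears at fine scales. Our estimator uses this by truncating more severely at each finer scale.

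Exponential tails are still assumed for model selection by Halconruy and Marie [14], and for neural network estimators by Noguchi and Ogihara [17]. The latter also prove a lower bound, at the diffusion rate. The truncated estimator of [18] needs a fourth moment and either a symmetric $\nu$ or a constant $\xi$. Dexheimer [7] obtains the classical sup-norm rate from a continuous record under a third moment. Mies [16] allows infinite variance under symmetry conditions. In all these works $V$ itself is observed.

In regression, Fan *et al.* [9] analyse the bias of a single Huber level under moments of order at least two. Zhao and Yang [21] treat location-scale models with a known error density. Wang *et al.* [20] show that a rough mean slows down the estimation of a variance function; here a rough scale slows down the estimation of a mean. To our knowledge, the third rate is new even for a continuous record of $V$.

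## 2. Assumptions

Fix $\Lambda\ge2$ and $p\in(1,2]$.

**A1.**

i) The functions $b,\sigma,\xi$ are $\Lambda$-Lipschitz on $\mathbb R$, and $|b(0)|\le\Lambda$.

ii) $\Lambda^{-1}\le\sigma\le\Lambda$ and $0\le\xi\le\Lambda$.

iii) $xb(x)\le-x^2/\Lambda$ for $|x|\ge\Lambda$.

iv) $\int(z^2\wedge|z|^p)\,\nu(dz)\le1$.

**A2.** The process $V$ is stationary.

**Remark 2.1.** Every model satisfying Assumption A1 of [11] satisfies ours with $p=2$ and some $\Lambda$. We impose neither symmetry nor any restriction on the activity of small jumps. A stationary solution exists by Lemma 6.1.

The positive constants $c,C,\Delta_0,T_0$ may change from line to line. They depend only on $\Lambda,p$ and, once these are introduced, on $\alpha,\beta,r$ and the cut-off $\chi$. Let $(\mathscr F_t)$ be the filtration generated by $V_0,W,L$, and set
$$\bar V_k=\frac{X_{(k+1)\Delta}-X_{k\Delta}}\Delta=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}V_s\,ds .$$

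**Theorem 2.2.** *Assume A1.*

a) *For every initial law, $t\ge1$ and $0\le\Delta\le1$, the variable $\Delta^{-1}\int_t^{t+\Delta}V_s\,ds$ (read as $V_t$ if $\Delta=0$) has a continuous density bounded by $C$.*

b) *Under A2, this density $\pi_\Delta$ satisfies $\pi_\Delta\ge c$ on $K$ for all $0\le\Delta\le\Delta_0$.*

**Remark 2.3.** Thus Assumption A4 of [11] holds for all small $\Delta$, uniformly in $\Delta$ and $\nu$. For diffusions without jumps and with smooth coefficients, density bounds for local averages are due to Gloter and Gobet [13].

We use the lagged regression of [3, 11]. With $w(s)=1-|s-1|$ on $[0,2]$, integration by parts gives
$$U_k:=\bar V_{k+2}-\bar V_{k+1}=\int_{(k+1)\Delta}^{(k+3)\Delta}w(t/\Delta-k-1)\,dV_t .$$
Let $\mathscr G_k=\mathscr F_{(k+1)\Delta}$. Then $\bar V_k$ is $\mathscr G_k$-measurable and $U_k$ is $\mathscr G_{k+2}$-measurable.

Fix $\chi\in C^\infty(\mathbb R)$ with $\chi(y)=y$ for $|y|\le1$ and $\chi(y)=0$ for $|y|\ge2$. For $u\ge1$ define
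$$\chi_u(y)=u\chi(y/u),\qquad e_u(y)=\chi_u(y)-y,\qquad Y_k=\frac{U_k}\Delta,\qquad Y_k^u=\frac{\chi_u(U_k)}\Delta .$$
The truncation bias will be described by
$$g_u=G_u\circ\xi,\qquad G_u(a)=\int_0^2\!\!\int e_u(w(s)az)\,\nu(dz)\,ds .$$
Put $Z_k=Y_k-\mathbb E(Y_k|\mathscr G_k)$ and $Z_k^u=Y_k^u-\mathbb E(Y_k^u|\mathscr G_k)$. Define the remainders $R_k$ and $R_k^u$ by
$$Y_k=b(\bar V_k)+R_k+Z_k,\qquad Y_k^u=b(\bar V_k)+g_u(\bar V_k)+R_k+R_k^u+Z_k^u. \tag{2.1}$$
Finally, A1 iv) gives
$$m(u):=\int_{|z|>u/\Lambda}|z|\,\nu(dz)\le Cu^{1-p},\qquad v(u):=1+\int(z^2\wedge u^2)\,\nu(dz)\le Cu^{2-p}. \tag{2.2}$$

**Lemma 2.4.** *Assume A1 and A2. Let $\Delta\le\Delta_0$, $u\ge1$ and $\kappa=(p-1)/3$.*

a) $\mathbb E[R_k^2\mathbb 1_K(\bar V_k)]\le C\Delta$ *and* $\mathbb E[(R_k^u)^2\mathbb 1_K(\bar V_k)]\le C\Delta u^{-2\kappa}$.

b) $\mathbb E[(Z_k^u)^2|\mathscr G_k]\le Cv(u)/\Delta$.

c) *We have $Z_k=Z_k'+Z_k''$, where both terms are $\mathscr G_{k+2}$-measurable and centred given $\mathscr G_k$, and*
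$$\mathbb E[(Z_k')^2|\mathscr G_k]\le C/\Delta,\qquad\mathbb E[|Z_k''|^p|\mathscr G_k]\le C\Delta^{1-p}.$$

d) $|G_u^{(i)}(a)|\le C_i\,a^{1-i}m(u)$ *for all integers $i\ge0$ and $0<a\le\Lambda$.*

## 3. Spaces of approximation

**Definition 3.1.** Let $\beta\ge1$ and $i=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_{\mathcal H^\beta}$ is the sum of the sup-norms on $K$ of $f,\dots,f^{(i)}$ and of the $(\beta-i)$-Hölder seminorm of $f^{(i)}$. The Besov norm is
$$\|f\|_{B^\alpha_{2,\infty}}=\|f\|+\sup_{t>0}t^{-\alpha}\omega_{\lfloor\alpha\rfloor+1}(f,t)_2,$$
where $\omega_i(f,\cdot)_2$ is the $i$-th modulus of smoothness in $L^2(K)$.

For $\alpha,\beta\ge1$ we assume the following.

**A3.** $\|b\|_{B^\alpha_{2,\infty}}\le\Lambda$. If $\beta>1$, then also $\|\xi\|_{\mathcal H^\beta}\le\Lambda$ and $\xi\ge\Lambda^{-1}$ on $K$.

Let $\mathcal P=\mathcal P(\alpha,\beta,p,\Lambda)$ be the class of models satisfying A1–A3. For $\beta=1$, the function $\xi$ may vanish.

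Fix an integer $r\ge\alpha$. Let $S_j$ consist of the functions on $K$ that are polynomials of degree at most $r$ on each dyadic cell of length $2^{-j}$. These spaces are nested, and an orthonormal basis $(\varphi_\lambda)$ of $S_j$ satisfies $\sum_\lambda\varphi_\lambda^2\le C2^j$. Let $b_j$ be the $L^2(K)$-projection of $b$ on $S_j$. Under A1 and A3,
$$\|b-b_j\|\le C2^{-j\alpha},\qquad\sup_K|g_u|\le Cm(u),\qquad\inf_{f\in S_j}\sup_K|g_u-f|\le Cm(u)2^{-j\gamma}. \tag{3.1}$$
The first bound is classical [5, Ch. 12]. For the others, Lemma 2.4 d) and the chain rule give $\|g_u\|_{\mathcal H^\beta}\le Cm(u)$, and Taylor's formula applies. When $\beta=1$, only $i=0,1$ are used, so no lower bound on $\xi$ is needed.

For a set $B\subset\{1,\dots,n\}$ of consecutive indices, put
$$\langle f,g\rangle_B=\frac1{|B|}\sum_{k\in B}f_kg_k\mathbb 1_K(\bar V_k),\qquad\|f\|_B^2=\langle f,f\rangle_B .$$
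Here a function $f$ is identified with the vector $(f(\bar V_k))_k$.

**Lemma 3.2.** *Assume A1 and A2. There is $C_0\ge2$, depending only on $\Lambda$ and $r$, with the following property. If $2^{-J}\ge C_0\sqrt\Delta$ and $|B|\Delta\ge1$, then with probability at least $1-C2^J(|B|\Delta)^{-2}$,*
$$\|f\|^2\le C\|f\|_B^2\quad\text{for all }f\in S_J. \tag{3.2}$$

## 4. Estimation of the drift function

Throughout this section $T\ge T_0$ and $\Delta\le\Delta_0$. Let $J_{\max}$ be the largest integer with
$$2^{J_{\max}}\le T^{1/3}\wedge(C_0\sqrt\Delta)^{-1}.$$
Take $B=\{1,\dots,n'\}$ with $n/3\le n'\le n$. Let $\hat b_j^u$ minimize the contrast $\|Y^u-f\|_B^2$ over $f\in S_j$, choosing the minimizer of least $L^2$-norm. Put $\hat b_{-1}^u=0$.

Given $J\le J_{\max}$ and levels $u_0,\dots,u_J\ge1$ with $u_j\ge2u_{j+1}$, set
$$\tilde b=\sum_{j=0}^J\big(\hat b_j^{u_j}-\hat b_{j-1}^{u_j}\big),\qquad\hat b=\frac{\tilde b}{1\vee(\|\tilde b\|/2\Lambda)}. \tag{4.1}$$
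Each resolution has its own truncation level. The telescoping form is analogous to multilevel Monte Carlo [12].

**Proposition 4.1.** *Under A1–A3,*
$$\mathbb E\|\hat b-b\|^2\le C\Big(\|b-b_J\|^2+\sum_{j=0}^J\Big[2^{-2j\gamma}m(u_j)^2+\frac{2^jv(u_j)}T\Big]+\Delta\Big).$$

The bracket contains the squared truncation bias and the variance at resolution $j$. Balancing the two gives the following result.

**Theorem 4.2.** *Let $J\le J_{\max}$ be maximal with $2^J\le T^{\theta/(\alpha+\delta_+)}$, and let $u_j=(T2^{-j(2\gamma+1)})^{1/p}$. Then*
$$\sup_{\mathcal P}\mathbb E\|\hat b-b\|^2\le C(\psi_T+\Delta).$$
*The bound remains true if each $u_j$ is changed by a factor in $[1/4,4]$, provided that $u_J\ge1$ and $u_j\ge2u_{j+1}$ still hold.*

We now choose the tuning from the data. Let $l=\lceil\log_2T\rceil$ and $n_1=\lfloor n/2\rfloor$. Let $\mathcal C$ be the list of the estimators (4.1) with $n'=n_1$, $J\le J_{\max}$ and
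$$u_j=2^{\,i+(J-j)i'/l},\qquad i\in\{0,\dots,l\},\quad i'\in\{l,\dots,(2r+1)l\}.$$
Let $N$ be the smallest odd integer with $N\ge12+\log|\mathcal C|$. Put $n_2=\lfloor n/(4N)\rfloor$ and
$$B_i=\{n_1+(2i-1)n_2+1,\dots,n_1+2in_2\},\qquad1\le i\le N .$$
Say that $g$ *beats* $f$ if $\|Y-g\|_{B_i}\le\|Y-f\|_{B_i}$ for more than half of the blocks. Let $\hat b_{\rm ad}$ be the first element of $\mathcal C$ that minimizes
$$\mathcal D(f)=\max\{\|f-g\|:\ g\in\mathcal C,\ g\text{ beats }f\}.$$
This rule combines Birgé's selection by tests [2] with the median-of-means comparisons of Lugosi and Mendelson [15]. It uses $\Lambda$ and $r$, but not $\alpha$, $\beta$ or $p$.

**Theorem 4.3.** *For all $1\le\alpha\le r$, $\beta\ge1$ and $1<p\le2$,*
$$\sup_{\mathcal P}\mathbb E\|\hat b_{\rm ad}-b\|^2\le C\Big(\psi_T+\Big(\frac{\log\log T}T\Big)^{2\theta}+\Delta\Big).$$

**Remark 4.4.** The middle term is $o(\psi_T)$ when $p>p_\gamma$. In particular, $p=2$ gives the adaptive rate $T^{-2\alpha/(2\alpha+1)}+\Delta$ of [11]. It now holds in integrated risk, under finite variance alone and without a density assumption. We do not know whether the iterated logarithm is needed for $p\le p_\gamma$.

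## 5. Lower bound and least favourable models

**Theorem 5.1.** *Let $\alpha,\beta\ge1$, $1<p\le2$ and $T\ge1$. Every estimator $\check b$ based on the whole path $(V_t)_{t\le T+3}$ satisfies*
$$\sup_{\mathcal P}\mathbb E\|\check b-b\|^2\ge c\,\psi_T .$$
*This remains true if the supremum is restricted to $\sigma=1$, $\xi\ge1/2$ and one known finite Lévy measure, which may depend on $T$.*

Since $\psi_T\ge1/T$, Theorems 4.2 and 5.1 give the following.

**Corollary 5.2.** *For $T\ge T_0$ and $T\Delta\le1$, the minimax risk over $\mathcal P$ from the integrated observations lies between $c\psi_T$ and $C\psi_T$. It is of order $T^{-2\alpha/(2\alpha+1)}$ if and only if*
$$p=2,\qquad\text{or}\qquad\beta\ge\alpha\ \text{ and }\ p\ge\frac{2\alpha+1}{\alpha+1}.$$

With the Lipschitz jump coefficient of [11], the classical rate thus survives exactly down to $p=2$ if $\alpha>1$, and exactly down to $p=3/2$ if $\alpha=1$. For $\alpha=2$ and $p=7/4$, the rate is $T^{-4/5}$ when $\beta=2$ but $T^{-3/4}$ when $\beta=1$. These statements concern the risk uniformly over the moment class. We make no claim about the optimality of the remainder $\Delta$ under coarser sampling.

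The proof uses two families of models, both with $\sigma=1$. Fix a nonzero $\phi\in C_c^\infty((0,1))$. For an integer $D\ge1$ and $\omega\in\{0,1\}^D$, put
$$h_\omega(x)=\sum_{i=1}^D\omega_i\,\phi(Dx-i+1),\qquad b_*(x)=-\operatorname{sgn}(x)(|x|-1)_+ .$$
Let $c_1>0$ be a small constant.

**Model 1: A drift hidden in the compensator.** Let
$$\lambda=\frac{D^{2\beta+1}}T,\qquad z_0=(2\lambda)^{-1/p},\qquad\nu(dz)=\frac\lambda{z_0}e^{-z/z_0}\mathbb 1_{z>0}\,dz .$$
The jumps have total mean $\bar m=\lambda z_0=2^{-1/p}\lambda^\theta$. Take
$$\xi_\omega=1+c_1D^{-\beta}h_\omega,\qquad b_\omega=b_*+\bar m\,c_1D^{-\beta}h_\omega .$$
The drift between jumps is $b_\omega-\bar m\xi_\omega=b_*-\bar m$, which does not depend on $\omega$.

**Model 2: The classical perturbation.** Take $\nu=0$, $\xi=1$ and $b_\omega=b_*+c_1D^{-\alpha}h_\omega$.

## 6. Proofs

Write $\mathbb E_x$ for the expectation when $V_0=x$. Let $x_t$ solve $\dot x_t=b(x_t)$ with $x_0=x$. Put
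$$M_t=V_t-V_0-\int_0^tb(V_s)\,ds,\qquad M_t^*=\sup_{s\le t}|M_s| .$$
The generator of $V$ is
$$\mathcal Af(x)=b(x)f'(x)+\tfrac12\sigma^2(x)f''(x)+\int\big[f(x+\xi(x)z)-f(x)-f'(x)\xi(x)z\big]\nu(dz).$$

We use the following consequence of the Burkholder–Davis–Gundy inequality and of $(\sum a_i^2)^{p/2}\le\sum|a_i|^p$. If $H$ is a discrete-time or purely discontinuous martingale with $H_0=0$, then
$$\mathbb E\sup_{s\le t}|H_s|^p\le C\,\mathbb E\sum_{s\le t}|H_s-H_{s-}|^p. \tag{6.1}$$

**Lemma 6.1.** *Assume A1. For $x\in\mathbb R$, $t\le1$ and $u\ge1$,*
$$\sup_{s\le t}|V_s-x_s|\le CM_t^*,\qquad\sup_{s\le t}|V_s-x|\le C\big(t(1+|x|)+M_t^*\big),\qquad\mathbb E_xM_t^*\le C\sqrt t, \tag{6.2}$$
*with constants depending only on $\Lambda$. Moreover,*
$$\mathbb E_x[(M_t^*)^2\wedge(M_t^*)^p]\le Ct,\qquad\mathbb E_x(M_t^*)^p\le Ct^{p/2},\qquad\mathbb E_x[(M_t^*)^2\wedge u^2]\le Ct\,v(u). \tag{6.3}$$
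*An invariant law exists, and $\mathbb E|V_0|\le C$ under A2.*

*Proof.* The pathwise bounds follow from Gronwall's lemma.

Write $M=M'+M''$, where $M''$ is the compensated sum of the jumps with $|z|>1$. Doob's inequality gives $\mathbb E_x\sup|M'|^2\le Ct$. Also $\mathbb E_x\sup|M''|\le2\Lambda t$, and $\mathbb E_x\sup|M''|^p\le Ct$ by (6.1). These three bounds give all the moment estimates except the last.

For the last, split the jumps at $|z|=u$ instead. The Brownian part and the smaller jumps contribute at most $Ctv(u)$. The compensator of the larger jumps is at most $\Lambda t$, and such a jump occurs with probability at most $t\nu(|z|>u)$. Note that these moment bounds use only the boundedness of the integrands in $M$.

For $f(x)=\sqrt{1+x^2}$, A1 gives $\mathcal Af\le C-c|x|$. Hence
$$\frac1t\int_0^t\mathbb E_x|V_s|\,ds\le C\Big(1+\frac{f(x)}t\Big)\qquad\text{for all }t>0 .$$
As $V$ is Feller, the Krylov–Bogoliubov argument gives an invariant law. Under A2 we obtain $\mathbb E(|V_0|\wedge a)\le\mathbb E[a\wedge C(1+f(V_0)/t)]$. Let $t\to\infty$ and then $a\to\infty$. ∎

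The next lemma replaces the mixing arguments of [11]. Its concave test function is of the kind used for couplings by Eberle [8].

**Lemma 6.2.** *Under A1 and A2, for every interval $I\subset K$ of positive length and every $t\ge1$,*
$$\mathbb P\Big(\int_0^t\mathbb 1_I(V_s)\,ds\le ct|I|\Big)\le Ct^{-2}.$$
*In particular, $\mathbb P(V_0\in I)\ge c|I|$.*

*Proof.* Let $\rho_0=2+4\Lambda^2$ and $\Phi(\rho)=\int(\Lambda|z|-\rho)_+\nu(dz)$. By A1 iv), $\int_0^{\rho_0}\Phi\le C$, and $\Phi\le\Lambda$ on $[\rho_0,\infty)$. Define
$$q(\rho)=\begin{cases}2\Lambda^2\big(2\Phi(\rho)+\Lambda(\rho_0+2)+1\big),&\rho<\rho_0,\\ 1/\rho,&\rho\ge\rho_0,\end{cases}\qquad F(\rho)=\int_0^\rho e^{-\int_0^sq}\,ds .$$
Then $F$ is concave, $F'(0)=1$, and $c\le(1+\rho)F'(\rho)\le C$.

Let $g\le2/|I|$ be a continuous probability density supported in $I$, and put $f(x)=\int F(|x-a|)g(a)\,da$. Since $F''$ is integrable, $f$ is $C^2$ with bounded derivatives, and
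$$f''(x)=2g(x)+\int F''(|x-a|)g(a)\,da .$$
For $\rho=|x-a|>0$ and any $y$, concavity gives
$$F(|x+y-a|)-F(\rho)-F'(\rho)\operatorname{sgn}(x-a)y\le2F'(\rho)(|y|-\rho)_+ .$$
Consequently,
$$\mathcal Af(x)\le\Lambda^2g(x)+\int F'(\rho)\Big[\operatorname{sgn}(x-a)b(x)+2\Phi(\rho)-\frac{q(\rho)}{2\Lambda^2}\Big]g(a)\,da .$$
For $\rho<\rho_0$ the bracket is at most $-1$. For $\rho\ge\rho_0$ it is at most $-(\rho-1)/\Lambda+2\Lambda\le-\rho/(2\Lambda)$, by A1 iii). Thus $\mathcal Af\le\Lambda^2g-c$. Since $f\ge0$, Itô's formula yields
$$\frac{2\Lambda^2}{|I|}\int_0^t\mathbb 1_I(V_s)\,ds\ge ct-f(V_0)-H_t ,$$
where $H$ is the martingale part of $f(V)$.

The Brownian integrand of $H$ is bounded by $\Lambda$. By subadditivity of $F$, its jump integrand is bounded by $F(\Lambda|z|)\le C\log(1+|z|)$. Kunita's inequality [1, Thm. 4.4.23] gives
$$\mathbb EH_t^4\le Ct^2\Big(1+\int F(\Lambda|z|)^2\nu(dz)\Big)^2+Ct\int F(\Lambda|z|)^4\nu(dz)\le Ct^2 .$$
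Also $\mathbb Ef(V_0)^4\le C$ by Lemma 6.1. Markov's inequality proves the first claim. The second follows by taking expectations and letting $t\to\infty$. ∎

### 6.1. Proof of Theorem 2.2

We freeze the coefficients over a short final interval, as in Fournier and Printems [10] and Debussche and Romito [4]. An induction over scales then gives a bound in sup-norm.

*Step 1: dyadic smoothing.* Let $A$ be the variable in a). Take a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$f_j(y)=2^j\,\mathbb E\varphi(2^j(y-A)),\qquad H_j=\|f_j\|_\infty ,$$
so that $H_0\le C$.

The Fejér kernel with spectrum in $[-2^j,2^j]$ is a probability density, and it is at least $c2^j$ on $[-2^{-j},2^{-j}]$. Its convolutions with $f_j$ and with the law of $A$ coincide. Hence
$$\mathbb P(|A-y|\le\rho)\le CH_j\rho\qquad\text{for }y\in\mathbb R,\ \rho\ge2^{-j}. \tag{6.4}$$
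Moreover,
$$f_{j+1}(y)-f_j(y)=2^j\,\mathbb E\Psi(2^j(y-A)),\qquad\Psi=2\varphi(2\,\cdot)-\varphi ,$$
and the Fourier transform of $\Psi$ vanishes on $[-1,1]$.

*Step 2: freezing.* Let $\eta=\theta/4$. Choose $\varepsilon\in(0,1]$ such that
$$2^{-j}=\ell\,\varepsilon^{1/2+\eta},\qquad\text{where }\ell=1\wedge(\varepsilon/\Delta).$$
Put $h=\ell\sqrt\varepsilon$. Then $2^jh=\varepsilon^{-\eta}\ge1$. Also $\varepsilon\le2^{-j/2}$, because $\ell\ge\varepsilon$.

Let $t_0=t+\Delta-\varepsilon\ge0$. Start the flow $x_s$ from $V_{t_0}$ at time $t_0$, and set
$$\tilde M_s=\int_{t_0}^s\sigma(x_{s'})\,dW_{s'}+\int_{t_0}^s\xi(x_{s'})\,dL_{s'} .$$
Define $A^0$ and $\tilde A$ like $A$, replacing $V_s$ for $s>t_0$ by $x_s$ and by $x_s+\tilde M_s$ respectively. This changes a fraction $\ell$ of the averaging window, and $A^0$ is $\mathscr F_{t_0}$-measurable. With $\mathbb E'=\mathbb E(\cdot|\mathscr F_{t_0})$, we have
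$$\mathbb E'|A-A^0|^p+\mathbb E'|\tilde A-A^0|^p\le Ch^p,\qquad\mathbb E'|A-\tilde A|\le C\ell\varepsilon. \tag{6.5}$$
The first bound follows from Lemma 6.1. For the second, consider the three parts of $V_s-x_s-\tilde M_s$:

- the drift has $L^1$-norm at most $C\varepsilon^{3/2}$;
- the Brownian part and the jumps with $|z|\le1$ have $L^2$-norm at most $C\varepsilon$, since $\mathbb E'[(V_s-x_s)^2\wedge1]\le C\varepsilon$;
- the remaining compensated jumps have $L^1$-norm at most $2\Lambda\varepsilon$.

Given $\mathscr F_{t_0}$ and $L$, the variable $\tilde A$ is Gaussian. Its variance is at least $ch^2$, because $dW_s$ has weight at least $\ell/(2\Lambda)$ on $[t_0,t_0+\varepsilon/2]$. Fourier inversion gives
$$2^j\big|\mathbb E\Psi(2^j(y-\tilde A))\big|\le C2^je^{-c4^jh^2}\le C\varepsilon^{-2}e^{-c\varepsilon^{-2\eta}}\le C\varepsilon. \tag{6.6}$$

*Step 3: the freezing error.* Let
$$\Theta=\mathbb E'\big|\Psi(2^j(y-A))-\Psi(2^j(y-\tilde A))\big| .$$
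By (6.5), $\Theta\le C2^j\ell\varepsilon=C\varepsilon^{1/2-\eta}$. On $\{|A^0-y|\ge2^ih\}$, where $i\ge0$, we also have $\Theta\le C2^{-ip}$. This follows from (6.5), Markov's inequality and $|\Psi(x)|\le Cx^{-2}$.

Given $\mathscr F_{t_0}$, the event $|A-A^0|\le Ch$ has probability at least $1/2$. So (6.4) implies $\mathbb P(|A^0-y|\le2^ih)\le CH_j2^ih$. Summing over dyadic shells around $y$,
$$2^j\,\mathbb E\Theta\le CH_j\varepsilon^{-\eta}\sum_{i\ge0}2^i\big(\varepsilon^{1/2-\eta}\wedge2^{-ip}\big)\le CH_j\,\varepsilon^{\theta(1/2-\eta)-\eta}\le CH_j\,\varepsilon^{\theta/8}.$$
Together with (6.6), this shows that
$$\|f_{j+1}-f_j\|_\infty\le C(1+H_j)2^{-j\theta/16}.$$
Since $\prod_j(1+C2^{-j\theta/16})<\infty$, we get $\sup_jH_j\le C$. Hence $f_j$ converges uniformly, with error at most $C2^{-j\theta/16}$. It also converges to the law of $A$ in the sense of distributions. This proves a).

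*Step 4: the lower bound.* Under A2, Lemma 6.2 and continuity give $\pi_0\ge c$ on $K$. By Lemma 6.1, $\mathbb E|\bar V_0-V_0|\le C\sqrt\Delta$. Comparing the functions $f_j$ for $\Delta$ and for $0$ gives
$$\|\pi_\Delta-\pi_0\|_\infty\le C2^{-j\theta/16}+C4^j\sqrt\Delta\qquad\text{for every }j .$$
Choose first $j$ large and then $\Delta_0$ small. ∎

### 6.2. Proof of Lemma 2.4

*Step 1: averaging gains one moment.* Let $d_k=V_{(k+1)\Delta}-\bar V_k$. This variable may have infinite variance, but we claim that
$$\mathbb E\big[\mathbb 1_K(\bar V_k)(d_k^2+|d_k|^{2+2\kappa})\big]\le C\Delta. \tag{6.7}$$
Take $k=0$. Lemma 6.1 gives $\mathbb E(d_0^2\wedge1)\le C\Delta$. Since $2+2\kappa<1+p$, it suffices to prove
$$\mathbb P(\bar V_0\in K,\ |V_\Delta|>4a)\le C\Delta a^{-1-p}\qquad\text{for }a\ge2. \tag{6.8}$$

Let $\tau=\inf\{t:|V_t|>a\}$ and $V_t^*=\sup_{s<t}|V_s|$. As $\mathbb E\sup_{s\le\Delta}|V_s|\le C$, we have $\mathbb P(\tau\le\Delta)\le C/a$. Let $E$ be the event that $\tau\le\Delta$ and $\sup_{s\le\Delta}|V_{\tau+s}-V_\tau|>|V_\tau|/2$. For $\Delta\le\Delta_0$, the strong Markov property and (6.2)–(6.3) give
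$$\mathbb P(E)\le C\Delta a^{-p}\,\mathbb P(\tau\le\Delta)\le C\Delta a^{-1-p}.$$

Suppose that the event in (6.8) occurs and $E$ does not. Then $|V_\tau|>2a$, and on $[\tau,\Delta]$ the process keeps its sign and has modulus above $a$. Since $|\bar V_0|\le1$, it follows that $\tau>0$ and
$$(\Delta-\tau)a\le\Delta(1+V_\tau^*).$$
Also $|V_{\tau-}|\le a$, so $L$ has a jump of modulus above $a/\Lambda$ at $\tau$. By the compensation formula, the probability of such a jump is at most
$$\nu(|z|>a/\Lambda)\;\mathbb E\int_0^\Delta\mathbb 1\{(\Delta-t)a\le\Delta(1+V_t^*)\}\,dt\le Ca^{-p}\cdot\frac\Delta a .$$
This proves (6.8).

*Step 2: proof of a).* Condition on $\mathscr G_k$ and move the time origin to $(k+1)\Delta$. Write $x=V_{(k+1)\Delta}$, $\bar x=\bar V_k\in K$ and $d=x-\bar x$. Put
$$\Xi=\sup_{t\le2\Delta}|V_t-x|,\qquad\varrho=\sqrt\Delta+|d|+|d|^{1+\kappa}.$$
Lemma 6.1 gives $(\mathbb E_x\Xi^p)^{1/p}\le C\sqrt\Delta(1+|d|)$. Since $\int_0^2w=1$, we obtain $|R_k|\le\Lambda(\mathbb E_x\Xi+|d|)\le C\varrho$.

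Let $w_t=w(t/\Delta)$ and $U(t)=\int_0^tw_s\,dV_s$. Integration by parts gives $|U(t)|\le3\Xi$. The function $e_u$ vanishes on $[-u,u]$, and $|e_u^{(i)}|\le C_iu^{1-i}$ for $i\ge1$. Define
$$H(y,a)=\int\big[e_u(y+az)-e_u(y)-e_u'(y)az\big]\nu(dz),\qquad0\le a\le\Lambda .$$
Taylor's formula and A1 iv) give
$$|\partial_yH|\le C/u,\qquad|\partial_aH(0,a)|\le Cm(u),\qquad|e_u''(y)|\le C|y|/u .$$
By definition $R_k^u=\Delta^{-1}\mathbb E_xe_u(U(2\Delta))-g_u(\bar x)$. Itô's formula therefore gives
$$R_k^u=\frac1\Delta\int_0^{2\Delta}\mathbb E_x\Big[e_u'(U(t))w_tb(V_t)+\tfrac12e_u''(U(t))w_t^2\sigma^2(V_t)+H\big(U(t),w_t\xi(V_t)\big)-H\big(0,w_t\xi(\bar x)\big)\Big]dt .$$
The stochastic integrals have mean zero because $e_u$ is Lipschitz.

The last three terms contribute at most
$$Cu^{-1}\mathbb E_x\Xi+Cm(u)(\mathbb E_x\Xi+|d|)\le Cu^{-\kappa}\varrho .$$
The first contributes at most
$$C\,\mathbb E_x\big[(1+|d|+\Xi)\mathbb 1_{3\Xi>u}\big]\le Cu^{-\kappa}\,\mathbb E_x\big[\Xi+|d|\,\Xi^\kappa+\Xi^{1+\kappa}\big]\le Cu^{-\kappa}\varrho .$$
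Thus $|R_k^u|\le Cu^{-\kappa}\varrho$, and a) follows from (6.7).

*Step 3: proof of b) and c).* Let $U_k^0$ be the value of $U_k$ along the flow started from $V_{(k+1)\Delta}$. It is $\mathscr G_k$-measurable, and $|U_k-U_k^0|\le CM_{2\Delta}^*$ after the time shift. Hence
$$|\chi_u(U_k)-\chi_u(U_k^0)|\le C(M_{2\Delta}^*\wedge u),$$
and b) follows from (6.3). For c), split $(U_k-U_k^0)/\Delta$ according to whether $|U_k-U_k^0|\le1$. Centre both parts given $\mathscr G_k$ and use the first bound in (6.3).

*Step 4: proof of d).* For $i\ge2$, the function $e_u^{(i)}$ is supported in $u\le|y|\le2u$. Hence $|y^ie_u^{(i)}(y)|\le C_i|y|\mathbb 1_{|y|>u}$ for every $i\ge0$. Differentiate $G_u$ under the integral and apply this with $y=w(s)az$. ∎

### 6.3. Proof of Lemma 3.2

Put $T_B=|B|\Delta$. Cut each dyadic cell into $2r+1$ pieces of length $3h$, where $h=2^{-J}/(6r+3)$. Let $I'$ be a piece and $I$ its middle third.

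By (6.2), we can choose $C_0=C_0(\Lambda,r)$ so that $h^2\ge\Delta$ and, for $t\in[(k-1)\Delta,k\Delta]$,
$$\mathbb P(\bar V_k\in I'\,|\,\mathscr F_t)\ge1-C\sqrt\Delta/h\ge1/2\qquad\text{on }\{V_t\in I\}.$$
Consider
$$\zeta_k=\int_{(k-1)\Delta}^{k\Delta}\mathbb 1_I(V_t)\big(\mathbb 1_{I'}(\bar V_k)-\tfrac12\big)dt .$$
This variable is $\mathscr F_{(k+1)\Delta}$-measurable, $|\zeta_k|\le\Delta$, and $\mathbb E(\zeta_k|\mathscr F_{(k-1)\Delta})\ge0$. Moreover,
$$\Delta\sum_{k\in B}\mathbb 1_{I'}(\bar V_k)\ge\frac12\sum_{k\in B}\int_{(k-1)\Delta}^{k\Delta}\mathbb 1_I(V_t)\,dt+\sum_{k\in B}\zeta_k .$$
By Lemma 6.2, the first term exceeds $c_2T_Bh$ for some constant $c_2>0$, except with probability $CT_B^{-2}$. Azuma's inequality, applied separately to even and odd $k$, gives
$$\mathbb P\Big(\sum_{k\in B}\zeta_k\le-\tfrac12c_2T_Bh\Big)\le2e^{-cT_Bh^2/\Delta}\le2e^{-cT_B}.$$
So, with the stated probability, every piece contains at least $c|B|h$ of the points $\bar V_k$, $k\in B$.

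On this event, fix $f\in S_J$ and a cell. In each of its $r+1$ odd-numbered pieces, choose a design point $y_i$ at which $|f|$ is smallest. These points are at least $3h$ apart. Lagrange interpolation gives
$$\int_{\rm cell}f^2\le Ch\sum_if(y_i)^2\le\frac C{|B|}\sum_{k\in B}f(\bar V_k)^2\mathbb 1_{\rm cell}(\bar V_k).$$
Summing over the cells proves (3.2). ∎

### 6.4. Proof of Proposition 4.1

The estimator $\hat b$ is the projection of $\tilde b$ on the ball of radius $2\Lambda$, which contains $b$. Hence $\|\hat b-b\|\le\|\tilde b-b\|\wedge4\Lambda$. Let $\Omega$ be the event (3.2). Its complement contributes at most $CT^{-5/3}$ to the risk, which is absorbed by the term $v(u_0)/T$.

Work on $\Omega$. Let $\Pi_j$ be the orthogonal projection on $S_j$ for $\langle\cdot,\cdot\rangle_B$, with $\Pi_{-1}=0$. The maps $Q_j=\Pi_j-\Pi_{j-1}$ are projections with mutually orthogonal ranges. By (2.1),
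$$\tilde b-b_J=\Pi_J(b-b_J+R)+\sum_{j=0}^JQ_j\big(g_{u_j}+R^{u_j}+Z^{u_j}\big).$$
Therefore (3.2) gives
$$\|\tilde b-b_J\|^2\le C\Big(\|b-b_J\|_B^2+\|R\|_B^2+\sum_{j=0}^J\big[\|R^{u_j}\|_B^2+\|Q_jg_{u_j}\|_B^2+\|\Pi_jZ^{u_j}\|_B^2\big]\Big).$$

By Theorem 2.2, $\mathbb E\|b-b_J\|_B^2\le C\|b-b_J\|^2$. By Lemma 2.4 a), the remainders contribute at most $C\Delta(1+\sum_ju_j^{-2\kappa})\le C\Delta$. Since $Q_j$ annihilates $S_{j-1}$ for $j\ge1$, (3.1) gives $\|Q_jg_{u_j}\|_B\le C2^{-j\gamma}m(u_j)$ for every $j\ge0$.

For the noise, (3.2) implies
$$\|\Pi_jZ^u\|_B^2=\sup_{f\in S_j,\ \|f\|_B\le1}\langle f,Z^u\rangle_B^2\le C\sum_\lambda\langle\varphi_\lambda,Z^u\rangle_B^2 .$$
We bound the right side in expectation over the whole probability space. Extend $\varphi_\lambda$ by zero outside $K$. The variables $\varphi_\lambda(\bar V_k)Z_k^u$ are martingale differences along even $k$ and along odd $k$. By Lemma 2.4 b),
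$$\mathbb E\sum_\lambda\langle\varphi_\lambda,Z^u\rangle_B^2\le\frac2{|B|^2}\sum_{k\in B}\mathbb E\Big[\sum_\lambda\varphi_\lambda^2(\bar V_k)(Z_k^u)^2\Big]\le C\frac{2^jv(u)}T .$$
Adding these bounds proves the proposition. ∎

### 6.5. Proof of Theorem 4.2

Put $D_*=T^{\theta/(\alpha+\delta_+)}$. Since $\alpha+\delta_+\ge\gamma+\delta=(2\gamma+1)\theta$, we have $D_*\le T^{1/(2\gamma+1)}\le T^{1/3}$. Thus $u_J\ge1$. Also $u_j/u_{j+1}=2^{(2\gamma+1)/p}\ge2$, so Proposition 4.1 applies. By (3.1) and the choice of $J$,
$$\|b-b_J\|^2\le C(D_*^{-2\alpha}+\Delta^\alpha)\le C(\psi_T+\Delta).$$

Let $m_j=u_j^{p-1}m(u_j)$ and $v_j=u_j^{p-2}v(u_j)$. Both are bounded, by (2.2). The choice of $u_j$ gives
$$2^{-2j\gamma}u_j^{2-2p}=\frac{2^ju_j^{2-p}}T=T^{-2\theta}2^{2j\delta}.$$
For the perturbed levels, these equalities hold up to constant factors. So the sum in Proposition 4.1 is at most
$$CT^{-2\theta}\sum_{j=0}^J2^{2j\delta}(m_j^2+v_j).$$
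If $\delta>0$, this is at most $CT^{-2\theta}D_*^{2\delta}=C\psi_T$.

If $\delta\le0$, then $p<2$. Since the $u_j\ge1$ decrease at least geometrically,
$$\sum_ju_j^{p-2}\le C,\qquad\sum_j\Big[u_j^{p-1}|z|\mathbb 1_{u_j<\Lambda|z|}+u_j^{p-2}(z^2\wedge u_j^2)\Big]\le C(z^2\wedge|z|^p).$$
Integrating against $\nu$ gives $\sum_j(m_j+v_j)\le C$. The sum is therefore at most $CT^{-2\theta}=C\psi_T$. In particular, no logarithm appears at $\delta=0$. ∎

### 6.6. Proof of Theorem 4.3

*Step 1: a good candidate.* The levels of Theorem 4.2 satisfy
$$\log_2u_j=\log_2u_J+(J-j)\frac{2\gamma+1}p,$$
with $0\le\log_2u_J\le l$ and $1\le(2\gamma+1)/p\le2r+1$. Since $J\le l$, rounding to the grid changes each level by a factor of at most $4$. So there is $f^*\in\mathcal C$, with a non-random index, such that
$$\mathbb E\|f^*-b\|^2\le C(\psi_T+\Delta).$$
Of any two candidates, at least one beats the other. Hence
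$$\|\hat b_{\rm ad}-f^*\|\le\mathcal D(\hat b_{\rm ad})\vee\mathcal D(f^*)=\mathcal D(f^*).$$
Note also that $|\mathcal C|\le Cl^3$, so $N\le C\log\log T$.

*Step 2: the noise on the blocks.* Let $\mathscr H_i=\mathscr F_{(n_1+2in_2+3)\Delta}$. The candidates are $\mathscr H_0$-measurable, and the data of $B_i$ are $\mathscr H_i$-measurable. For $T\ge T_0$ we have $(n_2-2)\Delta\ge1$. By the Markov property and Theorem 2.2 a), each $\bar V_k$ with $k\in B_i$ then has a conditional density bounded by $C$ given $\mathscr H_{i-1}$.

Let $h$ be an $\mathscr H_0$-measurable function with $\|h\|=1$. Use Lemma 2.4 c) and treat even and odd indices separately. Orthogonality for $Z'$ and (6.1) for $Z''$ give
$$\mathbb E\big[|\langle h,Z\rangle_{B_i}|^p\,\big|\,\mathscr H_{i-1}\big]\le C(n_2\Delta)^{-p/2}+C(n_2\Delta)^{1-p}\le C\varepsilon^p,\qquad\varepsilon=(n_2\Delta)^{-\theta}.$$

For each $g\in\mathcal C$ different from $f^*$, take $h=(g-f^*)/\|g-f^*\|$ and consider the $\lceil N/4\rceil$-th largest of the numbers $|\langle h,Z\rangle_{B_i}|$. Let $\zeta$ be the maximum of these values over $g$, or $0$ if there is no such $g$. Take a union bound over $g$ and over subsets of blocks, and condition successively. For $t\ge C'$, this gives
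$$\mathbb P(\zeta>t\varepsilon)\le|\mathcal C|\,2^N(Ct^{-p})^{N/4}\le(C'/t)^{pN/4}\le(C'/t)^3 .$$
Thus $\mathbb E\zeta^2\le C\varepsilon^2\le C(N/T)^{2\theta}$.

*Step 3: the comparisons.* Put $A_i=\|b-f^*+R\|_{B_i}^2$ and $\bar A=N^{-1}\sum_iA_i$. The conditional density bound and Lemma 2.4 a) give
$$\mathbb E\bar A\le C(\mathbb E\|f^*-b\|^2+\Delta).$$
By Lemma 3.2, (3.2) holds for $S_{J_{\max}}$ on all $N$ blocks, except with probability $CN^3T^{-5/3}\le C/T$. The loss is bounded, so the exceptional event contributes at most $C/T$.

Outside this event, suppose that $g\ne f^*$ beats $f^*$, and put $f=g-f^*$. Fewer than $N/4$ blocks have $A_i>4\bar A$. Fewer than $N/4$ blocks have $|\langle f,Z\rangle_{B_i}|>\zeta\|f\|$. So $g$ wins on some block where neither happens. On that block,
$$\|f\|_{B_i}^2\le2\langle f,Y-f^*\rangle_{B_i}\le4\bar A^{1/2}\|f\|_{B_i}+2\zeta\|f\| .$$
With (3.2), this gives $\|f\|^2\le C(\bar A+\zeta^2)$. Hence $\mathcal D(f^*)^2\le C(\bar A+\zeta^2)$, and taking expectations completes the proof. ∎

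### 6.7. Proof of Theorem 5.1

*Step 1: choice of the family.* We use:

- Model 1 with $D=1$, if $\delta\le0$;
- Model 1 with $D=\lfloor T^{\theta/(\alpha+\delta)}\rfloor$, if $\delta>0$ and $\beta<\alpha$;
- Model 2 with $D=\lfloor T^{1/(2\alpha+1)}\rfloor$, if $\delta>0$ and $\beta\ge\alpha$.

In each case $1\le D\le T$ and $b_\omega=b_*+ah_\omega$ for some amplitude $a$. In Model 1,
$$a=2^{-1/p}c_1T^{-\theta}D^{(2\beta+1)\theta-\beta}.$$
Substituting $D$ shows that in all three cases
$$c\,c_1\psi_T^{1/2}\le a\le c_1D^{-\alpha}. \tag{6.9}$$

For $s\ge1$, both $\|h_\omega\|_{\mathcal H^s}$ and $\|h_\omega\|_{B^s_{2,\infty}}$ are at most $C_sD^s$. The function $b_*$ is $1$-Lipschitz, vanishes on $K$, and satisfies $xb_*(x)\le-x^2/2$ for $|x|\ge2$. In Model 1,
$$\int|z|^p\nu(dz)=\lambda z_0^p\,\Gamma(1+p)=\Gamma(1+p)/2\le1 .$$
Hence, for small $c_1$, the stationary versions of all these models belong to $\mathcal P$ and have $\xi\ge1/2$.

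*Step 2: a common initial law.* Let $P_\omega$ be the law of $(V_t)_{t\le T+3}$ when $V_0$ is uniform on $K$. By Theorem 2.2 b) with $\Delta=0$, the stationary path law dominates $cP_\omega$. It therefore suffices to prove the lower bound under the laws $P_\omega$.

*Step 3: information.* Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$, and let $I_i=[(i-1)/D,i/D]$. By Theorem 2.2 a),
$$E_\omega\int_0^{T+3}\mathbb 1_{I_i}(V_t)\,dt\le1+CT/D\le CT/D .$$

In Model 1, the path solves $dV_t=(b_*(V_t)-\bar m)\,dt+dW_t$ between jumps, whatever $\omega$ is. The jump times form a Poisson process of rate $\lambda$. Given the past, a jump from the state $x$ is exponential with mean $z_0\xi_\omega(x)$. Only these jump sizes carry information on $\omega$.

The Kullback–Leibler divergence between two exponential laws whose means have ratio $y$ is $k(y)=y-1-\log y$. It satisfies $k(y)\le C(y-1)^2$ on $[1/4,4]$. The chain rule and the compensation formula give
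$$\mathrm{KL}(P_\omega,P_{\omega'})=\lambda\,E_\omega\int_0^{T+3}k\Big(\frac{\xi_\omega(V_t)}{\xi_{\omega'}(V_t)}\Big)dt\le C\lambda\,c_1^2D^{-2\beta}\,\frac TD=Cc_1^2 .$$
In Model 2, Girsanov's theorem gives $\mathrm{KL}(P_\omega,P_{\omega'})\le Ca^2T/D\le Cc_1^2$. Fix $c_1$ so small that both bounds are at most $1$.

*Step 4: conclusion.* Assouad's lemma [19, Thm. 2.12] states the following. If neighbouring hypotheses have divergence at most $1$, then every estimator $\hat\omega$ satisfies
$$\max_\omega E_\omega\#\{i:\hat\omega_i\ne\omega_i\}\ge D/8 .$$
Given $\check b$, choose $\hat\omega_i\in\{0,1\}$ so that $a\hat\omega_i\phi(D\cdot-i+1)$ is nearest to $\check b$ in $L^2(I_i)$. Each wrong coordinate contributes at least $a^2\|\phi\|^2/(4D)$ to $\|\check b-b_\omega\|^2$. By (6.9),
$$\max_\omega E_\omega\|\check b-b_\omega\|^2\ge\frac{a^2\|\phi\|^2}{32}\ge c\,\psi_T .\qquad∎$$
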